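\documentclass[11pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{fullpage}

\title{Contraction rates for Bayesian inverse problems without tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calH}{{\mathcal H}}
\newcommand{\Hz}{{\mathcal H}_{\zeta}}
\newcommand{\normal}{{\mathcal N}}
\newcommand{\eps}{\epsilon}
\newcommand{\bbq}{{\mathbb Q}}
\newcommand{\Qv}{{\mathbb Q}_{v,n}}
\newcommand{\Qo}{{\mathbb Q}_{u_0,n}}

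\begin{document}

\begin{abstract}
We give a short proof of Madhuresh's contraction lemma for linear inverse problems with Gaussian noise and arbitrary priors. One application of the Cauchy--Schwarz inequality replaces the tests, Bayes' formula and the lower bound on the normalising constant. A chi-square bound replaces Borell's inequality. Under the original hypotheses we obtain an explicit exponential bound at each noise level.

We also give a short proof of the other general result of the same paper: for a Gaussian prior, the posterior is well-posed if and only if the signal lies almost surely in the Cameron--Martin space of the noise.
\end{abstract}
\maketitle

\section{Introduction}\label{sec-intro}

In a linear inverse problem, an unknown $u$ has to be recovered from a noisy measurement of its image under a known operator. We consider the model
\begin{equation}\label{eqn:model}
  y = Gu + \frac{1}{\sqrt n}\,\eta ,
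\end{equation}
in which $G:\calH_1\to\calH_2$ is a bounded injective linear map between separable Hilbert spaces and $\eta\sim\normal(0,\zeta)$ is Gaussian noise, possibly white. A Bayesian draws $u$ from a prior $\mu_n$, independently of $\eta$, and reports the posterior $\mu_n^y$, which is the law of $u$ given $y$.

Two questions arise about this procedure. The first is whether $\mu_n^y$ depends continuously on $y$. The second is how fast $\mu_n^y$ concentrates, as $n\to\infty$, when the data come from a fixed true solution $u_0$. Madhuresh \cite{Mad} answers the first for Gaussian priors. The main result of that paper, a contraction lemma extending a theorem of Ray \cite{Ray}, answers the second for a large class of priors.

Our purpose is to prove both results more simply. The idea for the contraction lemma is as follows. When $u$ is drawn from the prior, an estimator $\hat u_n(y)$ is exactly as likely to be close to a draw from the posterior as it is to be close to $u$. If it fails with exponentially small probability, we can afford a crude change of measure to data generated by $u_0$. The posterior then stays near the estimator, and the estimator stays near $u_0$.

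Section~\ref{sec-setup} contains the setting, the definitions and a comparison with earlier proofs. The results are stated and proved in Section~\ref{sec-main}; the contraction lemma, in Section~\ref{subsec-contraction}, does not depend on the well-posedness theorem. Section~\ref{sec-examples} has two examples concerning the hypotheses of a semilinear variant.

\section{Consistency and contraction rates}\label{sec-setup}

\subsection{Basic setup}\label{subsec-setup}

The covariance $\zeta$ is a bounded positive definite operator on $\calH_2$. We realise $\eta$ in a separable Banach space $E\supset\calH_2$, which can be $\calH_2$ itself if $\zeta$ has finite trace. The Cameron--Martin space $\Hz=\zeta^{1/2}\calH_2$ is a Borel subspace of $E$, with inner product $\langle h,h'\rangle_\zeta=\langle\zeta^{-1/2}h,\zeta^{-1/2}h'\rangle_2$. We use the following textbook facts \cite[Chapters 2 and 3]{Bog}. The contraction lemma needs only the first two.

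\begin{itemize}
\item[(G1)] For $h\in\Hz$, the functional $\langle\cdot,h\rangle_\zeta$ extends to a measurable linear functional on $E$. The variables $\langle\eta,h\rangle_\zeta$ are jointly centred Gaussian with covariance $\langle h,h'\rangle_\zeta$.
\item[(G2)] For $h\in\Hz$, the law of $\eta+h$ has density $\exp(\langle\cdot,h\rangle_\zeta-\frac12\|h\|_\zeta^2)$ with respect to the law of $\eta$. For $h\notin\Hz$ the two laws are mutually singular.
\item[(G3)] For any orthonormal basis $\{f_i\}$ of $\Hz$, almost surely $\eta=\sum_i\langle\eta,f_i\rangle_\zeta f_i$ in $E$.
\item[(G4)] In a suitable orthonormal basis, a centred Gaussian vector in a separable Hilbert space has independent $\normal(0,\lambda_i)$ coordinates, with $\sum_i\lambda_i<\infty$.
\item[(G5)] A Gaussian measure on $E$ gives every Borel linear subspace mass $0$ or $1$.
\end{itemize}

We write $\PP$ and $\EE$ for probability and expectation when $u\sim\mu_n$. For fixed $v\in\calH_1$, the law of $Gv+\eta/\sqrt n$ is denoted by $\Qv$, and $\Qv[F]$ is the integral of $F$ against it. For a Borel set $A\subset\calH_1\times E$, put $A_y=\{v:(v,y)\in A\}$. The posterior is a regular conditional distribution, which means that
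\begin{equation}\label{eqn:posterior}
  \int \Qv\big[\mu_n^y(A_y)\big]\,d\mu_n(v)=\PP\big((u,y)\in A\big)\qquad\text{for all such }A.
\end{equation}
If $G(\calH_1)\subset\Hz$, then by (G2) the measures $\Qv$ are equivalent to one another, and hence to the law of $y$ under $\PP$. In that case any two versions of the posterior agree $\Qo$-almost surely.

\subsection{Definition of contraction rates}

\begin{definition}
The posterior contracts at $u_0$ at the rate $\xi_n\to0$ if, for some $M>0$,
\[
  \mu_n^y\{u:\|u-u_0\|_1>M\xi_n\}\to0\qquad\text{in $\Qo$-probability.}
\]
\end{definition}

Contraction at any rate implies consistency, that is, the same statement for balls of fixed radius.

\subsection{Definition of well-posedness}

The Hellinger distance between probability measures is given by $d_H(\pi,\pi')^2=1-\int\sqrt{d\pi\,d\pi'}$. The integral here, called the affinity, is multiplicative over countable products \cite{Kak}. Applying the same Markov kernel to both measures does not increase $d_H$, by Jensen's inequality.

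\begin{definition}
The posterior is well-posed if $y$ lies almost surely in a separable Banach space $Y$ on which a version $z\mapsto\mu_n^z$ of the posterior is continuous for $d_H$.
\end{definition}

As in \cite{Mad}, the space $Y$ need not be a subspace of $\calH_2$: the observation may be identified with any $Y$-valued random variable carrying the same information, such as its sequence of coordinates. For separability, see Remark~\ref{rem:Y}.

\subsection{Our contribution and relation to previous work}\label{subsec-discuss}

The proofs of contraction in \cite[Theorem~2.1]{Ray} and \cite[Lemma~3.9]{Mad} follow Ghosal, Ghosh and van der Vaart \cite{GGV}, with the plug-in tests of Gin\'e and Nickl \cite{GN}. They have four steps. Borell's inequality gives concentration of a linear estimator. The estimator is turned into a test, whose two error probabilities are bounded. The numerator in Bayes' formula is bounded above, separately on a sieve and on its complement. Finally the denominator is bounded below on an event of high probability. The later general results of Knapik and Salomond \cite{KS} and of Gugushvili, van der Vaart and Yan \cite[Theorem~3.1]{GVY} build on the same theory. The former starts from a contraction rate for the direct problem. The latter carries out the first two steps and quotes general theorems for the last two.

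The closest work in method is that of Kleijn \cite{Kle}. His notion of remote contiguity transfers statements that hold on average over the prior to a fixed true parameter. He combines it with Bayesian tests to obtain contraction, and he also uses it to turn credible sets into confidence sets. Our Proposition~\ref{prop:transfer} is an explicit bound of this kind, used in the opposite direction: it shows that a confidence ball is credible. That a good estimator forces a good posterior when the truth is drawn from the prior is well known; see Ritov, Bickel, Gamst and Kleijn \cite{RBGK}. Changing measure by Cauchy--Schwarz is a standard device in lower bounds, as in Brown and Low \cite{BL}. The estimator we use is that of \cite{Ray,Mad}. What we add is the observation that these ingredients prove the whole lemma, once the change of measure is applied to a ball centred at the estimator.

Sufficient conditions for well-posedness are given in \cite{Stu,ALS,Lat}. The characterisation in \cite[Theorem~3.1]{Mad} is proved there by Hilbert--Schmidt estimates on the operator formulas for the posterior mean and covariance, and is carried to Banach spaces by an embedding. For sufficiency we use the familiar coordinatewise computation for conjugate priors, as in \cite{KVZ}. It applies in every case, provided one diagonalises the law of $Gu$ instead of the law of $u$. For necessity we use the principle that a continuous posterior forces a dominated model, which appears in Lasanen \cite{Las}; we prove the form that we need.

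\subsubsection{Our contribution}

\begin{itemize}
\item[1)] {\bf Theorem~\ref{thm:wp}} is \cite[Theorem~3.1]{Mad}, with a global Lipschitz bound. One proof serves for Hilbert and Banach spaces, and it uses no operator formulas.
\item[2)] {\bf Lemma~\ref{lem:contraction}} contains \cite[Lemmas~3.9 and~3.14]{Mad}. Of the four steps above, the first becomes a chi-square bound and the other three are replaced by Proposition~\ref{prop:transfer}. The constants are explicit, and the hypothesis on $u_0$ turns out to be necessary.
\item[3)] {\bf Corollary~\ref{cor:semilinear}} gives the semilinear variant \cite[Lemma~3.17]{Mad} by a change of variable. It includes two hypotheses that are implicit there and cannot be omitted.
\end{itemize}

\section{Well-posedness and Contraction Lemmas}\label{sec-main}

\subsection{Well-posedness}

Here $n$ is fixed. Replacing $\zeta$ by $\zeta/n$ does not change the set $\Hz$, so we take $n=1$ and drop it from the notation. The Hilbert structure of $\calH_1$ and $\calH_2$ plays no role in this subsection: $u$ may lie in any separable Banach space, and $\eta$ may be any centred Gaussian vector in $E$, with Cameron--Martin space $\Hz$. Of $G$ we use only that $Gu$ is a centred Gaussian vector in $E$.

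\begin{theorem}\label{thm:wp}
Let the prior $\mu$ be centred Gaussian. The posterior is well-posed if and only if $Gu\in\Hz$ almost surely. In that case $Y$ can be chosen to be a Hilbert space such that
\[
  d_H(\mu^z,\mu^{z'})\le\frac1{\sqrt8}\,\|z-z'\|_Y\qquad\text{for all }z,z'\in Y.
\]
\end{theorem}

\begin{proof}
\textbf{The if part.}
The signal $x=Gu$ is a centred Gaussian vector in $\Hz$, because it is one in $E$ and the functionals in $E^*$ are dense in the dual of $\Hz$. By (G4) there is an orthonormal basis $\{f_i\}$ of $\Hz$ in which its coordinates $x_i\sim\normal(0,\lambda_i)$ are independent, with $\sum\lambda_i<\infty$. By (G1) and (G3), observing $y$ amounts to observing
\[
  y_i=\langle y,f_i\rangle_\zeta=x_i+\eta_i ,
\]
where the $\eta_i$ are independent standard normals, independent of $x$. Put $w_i=\lambda_i$ if $\lambda_i>0$ and $w_i=2^{-i}$ otherwise, and let $Y$ be the space of sequences with $\|z\|_Y^2=\sum w_iz_i^2<\infty$. Then $\EE\|y\|_Y^2=\sum w_i(1+\lambda_i)<\infty$, so $y\in Y$ almost surely.

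The pairs $(x_i,y_i)$ are independent, so the law of $x$ given $y=z$ is
\[
  \pi^z=\bigotimes_i\normal(t_iz_i,t_i),\qquad t_i=\frac{\lambda_i}{1+\lambda_i}\le \min(w_i,1).
\]
For every $z\in Y$ this is a measure on $\ell^2\cong\Hz$, since $\sum(t_i^2z_i^2+t_i)<\infty$. For $t>0$ the affinity of $\normal(a,t)$ and $\normal(b,t)$ is $e^{-(a-b)^2/(8t)}$. Therefore
\[
  d_H(\pi^z,\pi^{z'})^2=1-\exp\Big(-\frac18\sum_it_i(z_i-z_i')^2\Big)\le\frac18\|z-z'\|_Y^2 .
\]
Given $x$, the variables $u$ and $y$ are independent. Hence a version of $\mu^z$ is obtained by applying to $\pi^z$ one fixed Markov kernel, the law of $u$ given $x$. This does not increase $d_H$.

\textbf{The only if part.}
Take a dense sequence $\{z_j\}_{j\ge1}$ in $Y$ and put $\nu=\sum2^{-j}\mu^{z_j}$. A $\nu$-null set is null for every $\mu^{z_j}$, and so by continuity for every $\mu^z$. Writing $m$ for the law of $y$, we conclude that $(u,y)$ has a density $p$ with respect to $\nu\otimes m$. Now condition on $u$. For $\mu$-almost every $v$, the measure $\bbq_v$ has the $m$-density $q_v=p(v,\cdot)/\int p(v,\cdot)\,dm$. These densities average to $1$, because $m=\int\bbq_v\,d\mu(v)$. Thus
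\[
  1=\int\Big(\int q_v\,d\mu(v)\Big)^2dm=\iint\Big(\int q_vq_{v'}\,dm\Big)\,d\mu(v)\,d\mu(v').
\]
By (G2), the inner integral on the right vanishes unless $Gv-Gv'\in\Hz$. So $Gu-Gu'\in\Hz$ with positive probability, where $u'$ is an independent copy of $u$. Since $Gu-Gu'$ has the law of $\sqrt2\,Gu$, we get $\PP(Gu\in\Hz)>0$. By (G5) this probability is $1$.
\end{proof}

\begin{remark}\label{rem:Y}
In \cite{Mad} the posterior is taken for every $z\in Y$ in its Gaussian form, with a covariance that does not depend on $z$. For that version $Y$ need not be separable. Indeed, by (G2) two such measures are either equivalent or at Hellinger distance $1$. As $Y$ is connected, continuity makes them all equivalent, and the proof goes through with $\nu=\mu^0$.
\end{remark}

\subsection{The contraction lemma}\label{subsec-contraction}

From now on the priors $\mu_n$ are arbitrary and, as in \cite{Mad}, $G(\calH_1)\subset\Hz$. Let $\{\varphi_j\}$ be an orthonormal basis of $\calH_1$, and let $P^\varphi_k$ be the projection onto the span of its first $k$ elements. Write $S=(G^{-1})^T$, so that $\langle Gv,Sh\rangle_2=\langle v,h\rangle_1$ for $h$ in the domain of $S$. We treat two cases together.
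\begin{itemize}
\item $r<\infty$, as in \cite[Lemma~3.9]{Mad}. Here $G^TG$ has an orthonormal eigenbasis $\{e_i\}$ with eigenvalues $\rho_i^2$, and $P^e_r$ projects onto the span of $e_1,\dots,e_r$. Note that $Se_i=\rho_i^{-2}Ge_i$.
\item $r=\infty$, as in \cite[Lemma~3.14]{Mad}. Here $P^e_\infty$ is the identity, no eigenbasis is needed, and each $\varphi_j$ is in the domain of $S$.
\end{itemize}
Fix positive sequences $\eps_n$ and $\xi_n$, integers $k_n\ge1$, indices $r_n\le\infty$, and positive constants $C,C_1,C_2,R$. Put $P_n=P^\varphi_{k_n}P^e_{r_n}$. The three assumptions below are those of \cite{Mad}. They control the prior mass near the truth, the error of approximation, and the amplification of noise.

\begin{assumption}\label{assum1}
The set $B_n=\{v:\|Gv-Gu_0\|_\zeta\le\eps_n\}$ satisfies $\mu_n(B_n)\ge e^{-Cn\eps_n^2}$.
\end{assumption}

\begin{assumption}\label{assum2}
We have $k_n\le Rn\eps_n^2$ and $\mu_n\{v:\|P_nv-v\|_1>C_2\xi_n\}\le e^{-(C+4)n\eps_n^2}$.
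\end{assumption}

\begin{assumption}\label{assum3}
Every unit vector $h$ in the span of $\varphi_1,\dots,\varphi_{k_n}$ satisfies
\[
  \|\zeta^{1/2}SP^e_{r_n}h\|_2\le C_1\xi_n/\eps_n .
\]
\end{assumption}

\begin{lemma}[Contraction Lemma]\label{lem:contraction}
Let $L=2C_1\sqrt{C+4+R}$. For every $n$ at which Assumptions~\ref{assum1}--\ref{assum3} hold,
\begin{equation}\label{eqn:main}
  \Qo\Big[\mu_n^y\big\{u:\|u-P_nu_0\|_1>(C_2+2L)\xi_n\big\}\Big]\le3e^{-3n\eps_n^2/2}.
\end{equation}
In particular, suppose that they hold for all large $n$, that $n\eps_n^2\to\infty$ and $\xi_n\to0$, and that $\|P_nu_0-u_0\|_1=O(\xi_n)$. Then the posterior contracts at $u_0$ at the rate $\xi_n$.
\end{lemma}

The posterior enters the argument only through the following inequality, which is proved immediately after the lemma.

\begin{proposition}\label{prop:transfer}
For every Borel set $A\subset\calH_1\times E$,
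\[
  \mu_n(B_n)\,\Big(\Qo\big[\mu_n^y(A_y)\big]\Big)^2\le e^{n\eps_n^2}\,\PP\big((u,y)\in A\big).
\]
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Write $\tau=n\eps_n^2$. The vectors $h_j=\zeta SP^e_{r_n}\varphi_j\in\Hz$ satisfy $\langle Gv,h_j\rangle_\zeta=\langle P^e_{r_n}v,\varphi_j\rangle_1$. Hence the estimator $\hat u_n(y)=\sum_{j\le k_n}\langle y,h_j\rangle_\zeta\,\varphi_j$ obeys
\begin{equation}\label{eqn:estimator}
  \hat u_n\Big(Gv+\frac\eta{\sqrt n}\Big)=P_nv+Z,\qquad Z=\frac1{\sqrt n}\sum_{j\le k_n}\langle\eta,h_j\rangle_\zeta\,\varphi_j ,
\end{equation}
for every $v\in\calH_1$. The vector $Z$ is centred Gaussian in a space of dimension $k_n$. Its variance along a unit vector $h$ of that space is $n^{-1}\|\zeta^{1/2}SP^e_{r_n}h\|_2^2\le C_1^2\xi_n^2/\tau$, by (G1) and Assumption~\ref{assum3}. Diagonalising its covariance, we see that $\|Z\|_1^2$ is stochastically dominated by $(C_1^2\xi_n^2/\tau)\chi^2_{k_n}$. Since $\EE\exp(\chi^2_{k_n}/4)=2^{k_n/2}\le e^{R\tau}$, Markov's inequality gives
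\begin{equation}\label{eqn:tail}
  \PP(\|Z\|_1>L\xi_n)\le\PP\big(\chi^2_{k_n}>4(C+4+R)\tau\big)\le e^{-(C+4)\tau}.
\end{equation}

Let $A=\{(v,y):\|v-\hat u_n(y)\|_1>(C_2+L)\xi_n\}$. By \eqref{eqn:estimator}, \eqref{eqn:tail} and Assumption~\ref{assum2}, we have $\PP((u,y)\in A)\le2e^{-(C+4)\tau}$. Proposition~\ref{prop:transfer} and Assumption~\ref{assum1} now yield
\[
  \Qo\Big[\mu_n^y\big\{u:\|u-\hat u_n(y)\|_1>(C_2+L)\xi_n\big\}\Big]\le\big(e^{C\tau}\cdot e^{\tau}\cdot2e^{-(C+4)\tau}\big)^{1/2}=\sqrt2\,e^{-3\tau/2}.
\]
By \eqref{eqn:estimator} with $v=u_0$ and \eqref{eqn:tail}, we also have $\|\hat u_n(y)-P_nu_0\|_1\le L\xi_n$ outside a set of $\Qo$-measure at most $e^{-(C+4)\tau}\le e^{-3\tau/2}$. The triangle inequality gives \eqref{eqn:main}. If $\|P_nu_0-u_0\|_1\le C_3\xi_n$, then \eqref{eqn:main} and Markov's inequality give contraction with $M=C_2+C_3+2L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
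Put $F(y)=\mu_n^y(A_y)\in[0,1]$. Fix $v\in B_n$ and let $h=\sqrt n\,(Gu_0-Gv)$. By (G2), the density $D=d\Qo/d\Qv$ equals $\exp(\langle\eta,h\rangle_\zeta-\frac12\|h\|_\zeta^2)$ at $y=Gv+\eta/\sqrt n$. Thus $\Qv[D^2]=e^{\|h\|_\zeta^2}\le e^{n\eps_n^2}$, and by Cauchy--Schwarz
\[
  \big(\Qo[F]\big)^2=\big(\Qv[DF]\big)^2\le\Qv[D^2]\,\Qv[F^2]\le e^{n\eps_n^2}\,\Qv[F].
\]
Integrate over $v\in B_n$ against $\mu_n$, enlarge the domain on the right to $\calH_1$, and apply \eqref{eqn:posterior}.
\end{proof}

\begin{remark}
Under the other hypotheses of the lemma, the condition $\|P_nu_0-u_0\|_1=O(\xi_n)$ is also necessary. Suppose the posterior contracts at $u_0$ with constant $M$. For large $n$ there is a $y$ such that $\mu_n^y$ gives mass above $1/2$ both to the ball of radius $M\xi_n$ about $u_0$ and to the ball of radius $(C_2+2L)\xi_n$ about $P_nu_0$. These balls must intersect.
\end{remark}

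\begin{remark}
The proof uses $S$ only through $\zeta^{1/2}S$. When $r_n=\infty$, it is therefore enough that there be vectors $a_j\in\calH_2$ with $\langle\zeta^{-1/2}Gv,a_j\rangle_2=\langle v,\varphi_j\rangle_1$ for all $v$. One reads $\zeta^{1/2}S\varphi_j$ as $a_j$ in Assumption~\ref{assum3} and takes $h_j=\zeta^{1/2}a_j$.
\end{remark}

\subsection{A semilinear version of Lemma~\ref{lem:contraction}}

Let $T$ be a homeomorphism of $\calH_1$, write $u^*=T(u)$, and suppose that the observation is $y=Gu^*+\eta/\sqrt n$ with $u\sim\mu_n$.

\begin{corollary}\label{cor:semilinear}
Suppose that the laws of $u^*$ and the point $u_0^*$ satisfy all the hypotheses of Lemma~\ref{lem:contraction}. Suppose also that, for some $K$, we have $\|u-u_0\|_1\le K\|u^*-u_0^*\|_1$ for $u^*$ in a neighbourhood of $u_0^*$. Then the posterior of $u$ contracts at $u_0$ at the rate $\xi_n$.
\end{corollary}

\begin{proof}
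The image of $\mu_n^y$ under $T$ is the posterior of $u^*$ in the linear model. By Lemma~\ref{lem:contraction}, it concentrates on the set $\|u^*-u_0^*\|_1\le M\xi_n$. On this set $\|u-u_0\|_1\le KM\xi_n$ once $n$ is large.
\end{proof}

\section{Examples}\label{sec-examples}

The applications in \cite[Section~4]{Mad} consist in checking the hypotheses above for particular priors, and we do not repeat them. We only explain the two hypotheses of Corollary~\ref{cor:semilinear} that are not listed in \cite[Lemma~3.17]{Mad}, namely Assumption~\ref{assum3} and the Lipschitz bound on $T^{-1}$.

Take $\varphi_j=e_j$ and $u_0=u_0^*=0$, and let $u^*=se_1$ with $s\sim\normal(0,1)$ under the prior. Let $\eps_n^2=(\log n)/n$, and let $k_n\to\infty$ with $k_n<\log n$. The prior mass of $B_n$ is of order $\eps_n$ and all projection errors vanish. So for large $n$, Assumptions~\ref{assum1} and~\ref{assum2} hold with $C=R=1$, whatever $\xi_n$ is. The posterior of $s$ is normal with variance $(1+n\|Ge_1\|_\zeta^2)^{-1}$. Hence the posterior mass of an interval of length $o(n^{-1/2})$ tends to zero, uniformly in $y$.

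\begin{example}
Let $T$ be the identity and $\xi_n=1/n$. The posterior does not contract at this rate, so Assumption~\ref{assum3} is needed even when $\varphi_j=e_j$.
\end{example}

\begin{example}
Let $T(u)=\|u\|_1u$ and $\xi_n=n^{-1/3}$. Since $\xi_n/\eps_n\to\infty$, Assumption~\ref{assum3} holds if $k_n$ grows slowly enough. But $\|u\|_1\le M\xi_n$ means $|s|\le M^2n^{-2/3}$, so the posterior of $u$ does not contract at the rate $\xi_n$. Continuity of $T^{-1}$ is therefore not sufficient.
\end{example}

\end{document}
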